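# The exact price of filtered state feedback in a linear quadratic non-zero sum differential game of backward stochastic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the equilibrium conditions of a scalar linear quadratic game of backward stochastic differential equation can be met by feeding back the filtered states. The coefficients are deterministic, the player $i$ observes a set $I_i$ of coordinates of the Brownian motion, and deviations are open-loop. Let $f_j$ be the coefficient of $z_j$ in the generator, and set $\kappa_i=\exp\int_0^T\sum_{j\in I_i}f_j^2\,dt$. A feedback with one integrator per player keeps the cost of the player $i$ within the factor $\kappa_i$ of a best response. In the worst case over the remaining data, neither factor can be lowered by any well-posed feedback, even a nonlinear and path-dependent one. Without memory, the gain from deviating can be forced to be arbitrarily large while the equilibrium costs stay bounded, even when $f=0$. In particular, the feedback formulas of Wang, Xiao and Xiong do not hold for general terminal values.

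**Key words:** Approximate Nash equilibrium point; asymmetric information; backward stochastic differential equation; filter; lower bound; state feedback

## 1 Introduction

A linear quadratic (LQ, for short) game is usually considered solved once its equilibrium is written as a feedback of the state. For games driven by a backward stochastic differential equation (BSDE, for short), open-loop equilibrium points were studied in [14, 15]. Later, Wang, Xiao and Xiong [13] introduced asymmetric information and sought equilibrium points that are feedbacks of the filtered states. For three information structures, under restrictions on the coefficients, they stated formulas that are affine in the current filters.

This paper determines how far that programme can go when the coefficients are deterministic and each player observes some coordinates of the noise. There are three results.

1. An integral feedback always gives an equilibrium up to the factors $\kappa_1,\kappa_2$ (Theorem 3.1). The assumptions (A1) and (A2) of [13] are not needed.
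2. For every horizon, every $f$ and every such information structure, both factors are optimal in the worst case among all well-posed feedbacks (Theorem 3.2). Thus well-posed feedback yields exact equilibrium points in all games if and only if $f_j=0$ for every observed coordinate $j$.
3. There are games with $f=0$ and equilibrium costs at most $2$ in which every memoryless feedback leaves some player a gain from deviating that exceeds any prescribed number (Theorem 3.3). Here neither continuity of the feedback nor uniqueness of the closed loop is assumed.

The games in the third result satisfy all the assumptions of [13]. Hence the feedback formulas in Theorems 3.1–3.3 of [13] fail for general terminal values, and no other memoryless formulas can replace them. This does not affect the existence and uniqueness of the open-loop equilibrium points obtained there.

The closest earlier work besides [13] is that of Lim and Zhou [7]. They observed that the optimal control of a backward LQ problem depends on the history of the state. Their solution, like those in [10, 12, 16], uses auxiliary equations driven by the Brownian motion itself. We allow only the filtered states as inputs, and we quantify the loss. This paper is also related to work on forward LQ problems, where an optimal feedback can fail to exist [8] and weak substitutes have been constructed [11]. We are not aware of an earlier sharp bound on the loss from state feedback for a BSDE, even with one controller.

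Section 2 gives an example and formulates the problem. Section 3 treats the three kinds of feedback, and Section 4 contains concluding remarks. A total variation estimate, which adapts an argument from geometric measure theory [1, 2], is proved in the Appendix.

## 2 Problem formulation and equilibrium points

Let $(\Omega,\mathscr F,(\mathscr F_t)_{0\le t\le T},\mathbb P)$ be the completed canonical space of a $d$-dimensional Brownian motion $w$. Fix nonempty sets $I_1,I_2\subseteq\{1,\dots,d\}$, and put $I_0=I_1\cap I_2$. For $i=0,1,2$, let $\mathscr G^i_t$ be the augmented filtration of $(w_j)_{j\in I_i}$, and let $P_i=\mathbb E(\cdot\,|\mathscr G^i_T)$.

The operator $P_i$ integrates out the coordinates outside $I_i$. These operators therefore commute with each other and with $\mathbb E(\cdot\,|\mathscr F_t)$, and $P_1P_2=P_0$. If $X$ is $\mathscr F_t$-measurable, then $P_iX$ is the filter $\mathbb E(X|\mathscr G^i_t)$. We write $i'=3-i$ for the opponent of the player $i$.

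### 2.1 A motivating example

Suppose that both players observe $w_2$, and let
$$-dy=(v_1+v_2)dt-z\cdot dw,\quad y(T)=w_2(T),\qquad J_i=\frac12\mathbb E\int_0^T\Big(\frac12y^2+v_i^2\Big)dt.$$
Theorem 3.1 of [13] gives $u_i(t)=-\frac{\sinh t}{2\cosh T}w_2(t)$. However, the processes
$$y(t)=\int_0^t\frac{\cosh(t-s)}{\cosh(T-s)}dw_2(s),\qquad u_i(t)=-\frac12\int_0^ty(s)ds$$
satisfy the state equation, and they form the unique equilibrium by Theorem 3.1 below. These controls have finite variation, so the two answers differ.

The discrepancy comes from the ansatz (19) of [13]. It prescribes $z$ through equation (21) there, whereas $z$ is already determined by the terminal value and the controls. The example suggests feeding back an integral of the state instead.

### 2.2 Problem formulation

The state and the costs are those of [13]:
$$-dy^v=(ay^v+b_1v_1+b_2v_2+f\cdot z^v+c)dt-z^v\cdot dw,\qquad y^v(T)=\xi,\tag{1}$$
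$$J_i(v)=\frac12\mathbb E\Big\{\int_0^T\big[l_i(y^v-k_i)^2+m_i(v_i-n_i)^2\big]dt+r_i(y^v(0)-h_i)^2\Big\}.\tag{2}$$
Here $a,b_i,c,f=(f_1,\dots,f_d),k_i,n_i,l_i,m_i$ and $m_i^{-1}$ are bounded deterministic functions, with $l_i,m_i>0$. The numbers $r_i\ge0$ and $h_i$ are constants, and $\xi\in L^2(\mathscr F_T)$. The control $v_i$ belongs to the space $\mathscr U_i$ of square-integrable $\mathscr G^i_t$-progressive processes, whose norm is denoted by $\|\cdot\|$.

The three structures of [13] have $d=2$, $I_2=\{2\}$, and

- (i) $I_1=\{2\}$;
- (ii) $I_1=\{1,2\}$;
- (iii) $I_1=\{1\}$.

Assumption (A1) of [13] requires $b_1^2/m_1=b_2^2/m_2$ and $f_1=0$. Assumption (A2), used for (iii), adds $f_2=0$.

Let $\lambda_1,\lambda_2\in[1,\infty)$. We call $u\in\mathscr U_1\times\mathscr U_2$ a **$(\lambda_1,\lambda_2)$-equilibrium point** if
$$J_i(u)\le\lambda_iJ_i(v_i,u_{i'})\qquad\text{for all }v_i\in\mathscr U_i,\ i=1,2.$$
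As in [13], the opponent's control process stays fixed during a deviation. The case $\lambda_1=\lambda_2=1$ is a Nash equilibrium point.

A **feedback** is a pair of nonanticipative Borel maps $\psi_i:[0,T]\times C([0,T];\mathbb R^2)\to\mathbb R$. It may depend on all the data, including $\xi$. Its closed loop is
$$u_i(t)=\psi_i(t,P_iy^u,P_0y^u),\qquad i=1,2.\tag{3}$$
The feedback is **memoryless** if $\psi_i(t,\cdot)$ uses only the values of its inputs at time $t$. In the structures (i)–(iii), these inputs are exactly the filters appearing in the formulas of [13].

A feedback is **well-posed** if it determines the controls in the following sense.

**(U1).** The system (3) has exactly one solution $u\in\mathscr U_1\times\mathscr U_2$, called the outcome.

**(U2).** If $f_j$ is not a.e. zero for some $j\in I_i\setminus I_0$, then $u_i$ is the only solution in $\mathscr U_i$ of $v_i(t)=\psi_i(t,P_iy^{v_i,u_{i'}},P_0y^u)$.

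Condition (U2) is void in all three cases treated in [13]. Example 3.1 shows why uniqueness has to be required.

### 2.3 Change of measure and Nash equilibrium point

Define
$$\Gamma^i_t=\exp\sum_{j\in I_i}\Big(\int_0^tf_jdw_j-\frac12\int_0^tf_j^2ds\Big),\qquad \kappa_i=\exp\int_0^T\sum_{j\in I_i}f_j^2dt.$$
Define $\Gamma_t$ in the same way with all $d$ coordinates, and let $d\mathbb Q=\Gamma_Td\mathbb P$. Then $W=w-\int_0^\cdot f\,ds$ is a $\mathbb Q$-Brownian motion. The formula for linear BSDEs [3] reads
$$y^v(t)=\mathbb E_{\mathbb Q}\Big(e^{\int_t^Ta}\xi+\int_t^Te^{\int_t^sa}(b_1v_1+b_2v_2+c)ds\,\Big|\,\mathscr F_t\Big).\tag{4}$$

For $X\in L^2(\mathscr G^i_T)$, independence of the coordinates gives $\mathbb E_{\mathbb Q}(X|\mathscr F_t)=\mathbb E(X\Gamma^i_T/\Gamma^i_t\,|\mathscr G^i_t)$. This variable is $\mathscr G^i_t$-measurable. Since $\mathbb E((\Gamma^i_T/\Gamma^i_t)^2|\mathscr G^i_t)\le\kappa_i$, the Cauchy–Schwarz inequality yields
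$$\mathbb E\big|\mathbb E_{\mathbb Q}(X|\mathscr F_t)\big|^2\le\kappa_i\,\mathbb EX^2.\tag{5}$$
This is the usual consequence of a reverse Hölder inequality; see [6].

Our lower bounds use games that do have an exact equilibrium point. This follows from the standard potential game argument [9].

**Proposition 2.1.** *Suppose that $l_1=l_2=l$, $r_1=r_2=r$ and $k_i=n_i=0$. Then the game has a unique Nash equilibrium point $u^*$, namely the minimizer of*
$$\Phi(v)=\frac12\mathbb E\int_0^T\big[l(y^v)^2+m_1v_1^2+m_2v_2^2\big]dt+\frac r2y^v(0)^2-rh_1y^{v_1,0}(0)-rh_2y^{0,v_2}(0).$$

*Proof.* By (4), $J_i-\Phi$ does not depend on $v_i$. Since $J_i$ is convex in $v_i$, the equilibrium points are the critical points of $\Phi$. A continuous, strongly convex quadratic functional has exactly one critical point. □

## 3 Three kinds of feedback

### 3.1 Integral feedback

Introduce the feedback
$$u_i=n_i+m_i^{-1}b_ix_i,\qquad \dot x_i=ax_i-l_i(P_iy-k_i),\qquad x_i(0)=-r_i(y(0)-h_i).\tag{6}$$
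The equation for $x_i$ is the filtered adjoint equation of [13] with its stochastic integral deleted. The law (6) uses neither $\xi$, nor $f$, nor the opponent's weights.

**Lemma 3.1.** *The feedback (6) is well-posed. Moreover, for each fixed $u_{i'}\in\mathscr U_{i'}$, exactly one $u_i\in\mathscr U_i$ satisfies the $i$th law in (6).*

*Proof.* Put $s_i=b_i^2/m_i$ and $\bar c=c+b_1n_1+b_2n_2$. The closed loop consists of the equations for $x_1,x_2$ and
$$-dy=(ay+s_1x_1+s_2x_2+f\cdot z+\bar c)dt-z\cdot dw,\qquad y(T)=\xi.\tag{7}$$

***Step 1:*** Riccati equations.

For $\epsilon\in\{0,1\}^2$, consider
$$-\dot\sigma^\epsilon_i=(2a-\epsilon_1l_1\sigma^\epsilon_1-\epsilon_2l_2\sigma^\epsilon_2)\sigma^\epsilon_i+s_i,\qquad\sigma_i^\epsilon(T)=0,\quad i=1,2.$$
On the maximal interval of existence, variation of constants gives $\sigma_i^\epsilon\ge0$. Hence $-\dot\sigma_i^\epsilon\le2a\sigma_i^\epsilon+s_i$, so the solution is bounded and exists on $[0,T]$.

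Let $E_\epsilon$ be the orthogonal projection of $L^2(\Omega)$ onto $\{X:P_1X=\epsilon_1X,\ P_2X=\epsilon_2X\}$. These four projections sum to the identity. Set
$$\Sigma_i=\sum_\epsilon\sigma_i^\epsilon E_\epsilon,\qquad A=a-l_1\Sigma_1P_1-l_2\Sigma_2P_2.$$
Then $-\dot\Sigma_i=(a+A)\Sigma_i+s_i$. The operators $\Sigma_i$ and $A$ are uniformly bounded and preserve $\mathscr F_t$-measurability.

***Step 2:*** Decoupling.

Put $\varphi=y-\Sigma_1x_1-\Sigma_2x_2$. The equation for $x_i$ gives
$$\frac d{dt}(\Sigma_ix_i)=-A\Sigma_ix_i-s_ix_i-l_i\Sigma_i(P_iy-k_i).$$
Thus (7) is equivalent to
$$-d\varphi=\Big(A\varphi+f\cdot z+\bar c+\sum_il_i\Sigma_ik_i\Big)dt-z\cdot dw,\qquad\varphi(T)=\xi.$$
The generator is Lipschitz in the norm of $L^2(\Omega)$. The usual contraction argument [3] therefore gives a unique solution $(\varphi,z)$.

The initial conditions become
$$y(0)=\varphi(0)-\sum_ir_i\sigma_i^{(1,1)}(0)\,(y(0)-h_i).$$
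This determines $y(0)$, because $r_i\sigma_i^{(1,1)}(0)\ge0$. After substituting $y=\varphi+\Sigma_1x_1+\Sigma_2x_2$, the equations for $(x_1,x_2)$ form a linear ordinary differential equation in $L^2(\Omega)^2$. It has a unique solution, which is adapted. The process $x_i-P_ix_i$ solves $\dot x=ax$, $x(0)=0$, so $u_i\in\mathscr U_i$. This proves (U1).

For a fixed $u_{i'}$, repeat the argument with $s_{i'}=0$ and $\bar c=c+b_in_i+b_{i'}u_{i'}$. This gives the second assertion, and hence (U2). □

**Theorem 3.1.** *For all data, the outcome of (6) is a $(\kappa_1,\kappa_2)$-equilibrium point. More precisely, if the player $i$ follows (6) against an arbitrary $u_{i'}\in\mathscr U_{i'}$, then*
$$J_i(u)\le\kappa_iJ_i(v_i,u_{i'})\qquad\text{for all }v_i\in\mathscr U_i.\tag{8}$$
*If $\kappa_1=\kappa_2=1$, the outcome is the unique Nash equilibrium point.*

*Proof.* Fix $u_{i'}$ and drop the index $i$. Thus $u$ and $v$ now denote controls of the player $i$.

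***Step 1:*** The cost as a norm.

Let $H=\mathbb R\times L^2(0,T)\times L^2(0,T)$. Define the $\mathscr G_T$-measurable, $H$-valued random variable
$$X^v=\big(\sqrt r\,(y^v(0)-h),\ \sqrt l\,(Py^v-k),\ \sqrt m\,(v-n)\big).$$
Put $Z(t)=\int_t^Te^{\int_t^sa}b(v-u)ds$. By (4), the difference $\Delta(t)=y^v(t)-y^u(t)$ equals $\mathbb E_{\mathbb Q}(Z(t)|\mathscr F_t)$, and so it is $\mathscr G_t$-measurable. Consequently
$$2J(v)=\mathbb E|X^v|_H^2+\mathbb E\int_0^Tl\,(y^u-Py^u)^2dt.$$
The last term is nonnegative and independent of $v$. It suffices to prove $\mathbb E|X^u|_H^2\le\kappa\,\mathbb E|X^v|_H^2$.

***Step 2:*** A decreasing family of subspaces.

For $(\alpha,g)\in\mathbb R\times L^2(0,T)$, set
$$S(\alpha,g)=(\alpha,\,g,\,m^{-1/2}bx),\qquad\text{where }\dot x=ax-\sqrt l\,g,\quad x(0)=-\sqrt r\,\alpha.$$
The operator $S$ is bounded and bounded below. Its range $N$ is therefore closed, and so are the subspaces
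$$N_t=\{S(0,g):g=0\text{ on }[0,t]\}.$$
They decrease to $N_T=\{0\}$. The law (6) says exactly that $X^u=S(\alpha^u,g^u)$, where $\alpha^u,g^u$ are the first two components of $X^u$. Here $\alpha^u$ is deterministic and $g^u$ is $\mathscr G_t$-adapted.

Solving for $x$ and applying Fubini's theorem, we get
$$\langle X^v-X^u,S(\alpha,g)\rangle=\sqrt r\,\alpha\,(\Delta(0)-Z(0))+\int_0^T\sqrt l\,g\,(\Delta-Z)ds.$$
For deterministic $\nu$, it follows that
$$\mathbb E_{\mathbb Q}\big(\langle X^v-X^u,\nu\rangle\,|\,\mathscr F_t\big)=0\quad\text{if }\nu\in N_t,\text{ or if }t=0\text{ and }\nu\in N.\tag{9}$$

***Step 3:*** Orthogonal decomposition.

Take $0=t_0<\dots<t_q=T$ and a simple process $g'=\sum_{p<q}g_p\mathbf 1_{(t_p,t_{p+1}]}$ with $g_p\in L^2(\mathscr G_{t_p})$. Put $X'=S(\alpha^u,g')$. The space $N$ is the orthogonal sum of
$$D_0=N\ominus N_{t_1},\qquad D_p=N_{t_p}\ominus N_{t_{p+1}}\quad(1\le p<q).$$

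Let $\nu\in D_p$. Since $\nu\perp N_{t_{p+1}}$, the variable
$$\langle X',\nu\rangle=\langle S(\alpha^u,g'\mathbf 1_{[0,t_{p+1}]}),\nu\rangle$$
is $\mathscr G_{t_p}$-measurable. Hence (9) gives
$$\langle X',\nu\rangle=\mathbb E_{\mathbb Q}\big(\langle X^v+X'-X^u,\nu\rangle\,|\,\mathscr F_{t_p}\big).$$
Apply (5) and sum over orthonormal bases of all the $D_p$. Since $X'\in N$, we obtain
$$\mathbb E|X'|_H^2\le\kappa\,\mathbb E|X^v+X'-X^u|_H^2.$$
Now let $g'\to g^u$ in $L^2(dt\otimes\mathbb P)$. Then $X'\to X^u$ in $L^2(\Omega;H)$, and (8) follows.

Finally, let $\kappa_1=\kappa_2=1$. Best responses are unique by strict convexity. By Lemma 3.1 and (8), they obey (6). Every Nash equilibrium point thus solves the closed loop, whose solution is unique. □

### 3.2 Feedback with arbitrary memory

We first show that a well-posed feedback cannot produce random controls from a deterministic terminal value.

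**Lemma 3.2.** *If $\xi$ is deterministic, then the outcome $u$ of every well-posed feedback is deterministic.*

*Proof.* ***Step 1:*** Stopped reflections.

Fix a coordinate $j$, a time $s\in[0,T)$ and an integer $K\ge1$. Let
$$\tau_K=T\wedge\inf\Big\{t\ge s:\Big|\int_s^tf_jdW_j\Big|\ge K\Big\}.$$
Let $\theta_K:\Omega\to\Omega$ replace $dW_j$ by $-dW_j$ on $(s,\tau_K]$ and leave all other increments unchanged.

By Lévy's characterization, $\theta_K$ preserves $\mathbb Q$. It also preserves $\tau_K$, so it is almost surely an involution. Being adapted, it maps each $\mathscr F_t$ and each $\mathscr G^i_t$ onto itself. Thus composition with $\theta_K$ commutes with $\mathbb E_{\mathbb Q}(\cdot\,|\mathscr F_t)$.

The map $\theta_K$ changes the density
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\int_0^Tf\cdot dW-\frac12\int_0^T|f|^2dt\Big)$$
by a factor of at most $e^{2K}$. Hence $u\circ\theta_K$ is admissible. Since all data are deterministic, (4) gives $y^{u\circ\theta_K}=y^u\circ\theta_K$.

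***Step 2:*** Invariance of the outcome.

The map $\theta_K$ replaces $w_j$ by a function of $w_j$ alone. Composition with it therefore commutes with $P_i$ when $j\in I_i$. If $f_j=0$, it preserves $\mathbb P$ and commutes with every $P_i$. There are three cases.

- If $j\in I_0$ or $f_j=0$, then $u\circ\theta_K$ solves (3). By (U1), it equals $u$.
- If $j\in I_i\setminus I_0$ and $f_j\ne0$, then $u_{i'}$ and $P_0y^u$ are unchanged by $\theta_K$. So $u_i\circ\theta_K$ solves the equation in (U2) and equals $u_i$.
- If $j\notin I_1\cup I_2$, then $u$ does not depend on $w_j$.

Thus $u\circ\theta_K=u$ in all cases. Since $\mathbb Q(\tau_K=T)\to1$, the outcome is also invariant under the reflection of $W_j$ on the whole interval $(s,T]$.

***Step 3:*** Invariant variables are constant.

For a.e. $t$, the bounded variable $\arctan u_i(t)$ is invariant under these reflections for all $j$ and all rational $s$. Expand it in iterated integrals of $W$ under $\mathbb Q$.

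Consider the kernel of $dW_{j_1}(t_1)\cdots dW_{j_p}(t_p)$, where $p\ge1$ and $0=t_0<t_1<\dots<t_p$. The reflection with $j=j_p$ changes its sign on the set $\{t_{p-1}<s<t_p\}$. Countably many such sets cover the simplex, so the kernel vanishes. Only the constant term remains. □

**Theorem 3.2.** *Fix $T,f,I_1,I_2$, and let $\lambda_1,\lambda_2\in[1,\infty)$. The following statements are equivalent.*

*(a) For every choice of the remaining data, some well-posed feedback has a $(\lambda_1,\lambda_2)$-equilibrium point as its outcome.*

*(b) $\lambda_1\ge\kappa_1$ and $\lambda_2\ge\kappa_2$.*

*If (b) fails, then (a) fails for a game that has a unique Nash equilibrium point, constant remaining coefficients, $b_1^2/m_1=b_2^2/m_2$ and $\xi=0$.*

*Proof.* Lemma 3.1 and Theorem 3.1 show that (b) implies (a). Suppose that (b) fails.

***Step 1:*** The game.

For constants $a,r>0$, take
$$b_i=1,\quad m_i=m:=\int_0^Te^{2at}dt,\quad l_i=\frac1r,\quad r_i=r,\quad h_1=1,\quad h_2=-1,$$
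and $c=k_i=n_i=\xi=0$. Proposition 2.1 applies. Set
$$\gamma_i=\frac1m\int_0^Te^{2at}\,\mathbb E(\Gamma^i_t)^2dt.$$
As $a\to\infty$, the weight $e^{2at}/m$ concentrates at $T$, so $\gamma_i\to\kappa_i$. Fix $a$ such that $\lambda_i<\gamma_i$ for at least one $i$.

By Lemma 3.2, it suffices to show that no deterministic pair is a $(\lambda_1,\lambda_2)$-equilibrium point when $r$ is large. Suppose instead that such pairs $u$ exist along a sequence $r\to\infty$.

***Step 2:*** A random deviation.

Put
$$U_i=\int_0^Te^{at}u_idt,\quad e_i=m\|u_i\|^2,\quad V_i=h_i-U_{i'},\quad R=(1+e_1+e_2)^{1/2}.$$
Then $y^u(0)=U_1+U_2$, $U_i^2\le e_i$ and $|V_i|\le2R$.

Let the player $i$ deviate to
$$v_i(t)=\frac{V_i}{m\gamma_i}e^{at}\Gamma^i_t.$$
Since $\mathbb E_{\mathbb Q}\Gamma^i_t=\mathbb E(\Gamma^i_t)^2$, formula (4) shows that the new initial state is $U_{i'}+V_i=h_i$. Also $m\|v_i\|^2=V_i^2/\gamma_i$. The new state satisfies $\mathbb E\int_0^Ty^2dt\le CR^2$, with $C$ independent of $r$. The equilibrium inequality therefore implies
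$$e_i+r(U_1+U_2-h_i)^2\le\lambda_i\Big(\frac{V_i^2}{\gamma_i}+\frac{CR^2}r\Big),\qquad i=1,2.\tag{10}$$

***Step 3:*** Passage to the limit.

By (10), $(U_1+U_2-h_i)/R\to0$ for both $i$. Since $h_1\ne h_2$, we get $1/R\to0$ and $(U_1+U_2)/R\to0$. Along a subsequence,
$$U_1/R\to\delta,\qquad U_2/R\to-\delta,\qquad e_i/R^2\to\bar e_i,\qquad\bar e_1+\bar e_2=1.$$
Then $V_i^2/R^2\to\delta^2$ for both $i$. From $U_i^2\le e_i$ and (10), we obtain
$$\delta^2\le\bar e_i\le\lambda_i\delta^2/\gamma_i,\qquad i=1,2.$$
As $\bar e_1+\bar e_2=1$, we have $\delta\ne0$. Hence $\lambda_i\ge\gamma_i$ for both $i$, contrary to the choice of $a$. □

### 3.3 Memoryless feedback

Now let $f=0$, so that (6) gives the exact equilibrium point. We show that its memory cannot be removed. A discontinuous feedback might try to store the past in the fine digits of the current state. Lemma A.1 in the Appendix rules this out when the noise is strong enough.

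**Theorem 3.3.** *Fix $I_1,I_2$ and $K>0$. There are $T$, a constant $l>0$ and $\xi\in L^2(\mathscr F_T)$ such that the game with*
$$a=b_i=m_i=1,\qquad l_i=l,\qquad f=0,\qquad c=k_i=n_i=r_i=h_i=0$$
*has the following properties.*

*(a) Its unique Nash equilibrium point satisfies $J_i(u^*)\le2$ for $i=1,2$.*

*(b) Every admissible solution $u$ of (3), for every memoryless Borel feedback, satisfies*
$$\max_{i=1,2}\Big[J_i(u)-\inf_{v_i\in\mathscr U_i}J_i(v_i,u_{i'})\Big]>K.$$

*Proof.* ***Step 1:*** The game.

Put $\Lambda=100(K+2)$ and $C_0=2+\sqrt{(4+\Lambda)K}$. Choose $L\ge1$ and $\varepsilon>0$ with
$$C_0e^{-L}\le\frac1{200},\qquad C_0\sqrt{2\varepsilon}\le\frac1{200}.$$

Consider the blocks $B_0=I_0$, $B_1=I_1\setminus I_0$, $B_2=I_2\setminus I_0$, and the projections $\Pi_0=P_0$, $\Pi_1=P_1-P_0$, $\Pi_2=P_2-P_0$. Let $\mathcal B=\{p:B_p\ne\emptyset\}$, and pick $j_p\in B_p$ for each $p\in\mathcal B$. If $p\notin\mathcal B$, then $\Pi_pX$ is deterministic for every $X$.

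Let $\eta$ be the sign of $w_j(1)$ for some $j\in I_1$, and let $\eta_t=\mathbb E(\eta|\mathscr F_t)$. Define
$$l=\Lambda e^{-2T},\qquad\xi=\eta+M\sum_{p\in\mathcal B}\big(w_{j_p}(T)-w_{j_p}(T-L)\big).$$
The number $M$ will be chosen in Step 3, depending only on $C_0,L,\varepsilon$ and the information structure. After that we choose $T\ge L+2$ such that
$$\Lambda(1+3M^2L)e^{-2(T-L)}\le1.\tag{11}$$

Write $Y^u(t)=e^{t-T}y^u(t)$, and set
$$(\mathcal Lv)(t)=\mathbb E\Big(\int_t^Te^{s-T}v(s)ds\,\Big|\,\mathscr F_t\Big),\qquad\|Y\|_*^2=\Lambda\,\mathbb E\int_0^Te^{-2t}Y(t)^2dt.$$
Then
$$Y^u(t)=\mathbb E(\xi|\mathscr F_t)+\mathcal L(u_1+u_2)(t),\quad 2J_i(u)=\|Y^u\|_*^2+\|u_i\|^2,\quad\|\mathcal Lv\|_*^2\le\frac\Lambda4\|v\|^2.\tag{12}$$

***Step 2:*** Bounds on the controls.

Let $\bar v(s)=-\eta e^{T-s}\mathbf 1_{[T-1,T]}(s)$. This control belongs to $\mathscr U_1$, and
$$\|\bar v\|^2=\frac{e^2-1}2<3.2,\qquad\mathcal L\bar v(t)=-\chi(t)\eta_t,\quad\text{where }\chi(t)=1\wedge(T-t).$$
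The process $Y^{\bar v,0}$ vanishes before $T-L$. Afterwards its second moment is at most $1+3M^2L$. By (11), the potential of Proposition 2.1 satisfies $2\Phi(\bar v,0)\le\frac12+3.2<4$. Hence $J_i(u^*)\le\Phi(u^*)\le2$ and $\|u^*\|\le2$. This proves (a).

Suppose that $u$ solves (3) for a memoryless feedback and violates (b). By (12), the Hessian of $J_i$ in $v_i$ is at most $1+\Lambda/4$. A gradient step thus lowers $J_i$ by at least $\|\nabla_iJ_i(u)\|^2/(2+\Lambda/2)$, and this amount is at most $K$.

Since $\nabla_iJ_i=\nabla_i\Phi$, we get $\|\nabla\Phi(u)\|^2\le(4+\Lambda)K$. The Hessian of $\Phi$ is at least the identity, so
$$\|u\|\le\|u^*\|+\|\nabla\Phi(u)\|\le C_0.\tag{13}$$

***Step 3:*** The controls forget the past.

We claim that $M$ can be chosen so that
$$\int_0^Te^{s-T}\big|\mathbb E[\zeta u_i(s)]\big|ds\le\frac1{100},\qquad i=1,2,\tag{14}$$
whenever $\zeta$ is $\mathscr F_{T-L}$-measurable, $|\zeta|\le1$ and $\mathbb E\zeta=0$.

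By (13), the interval $[0,T-L]$ contributes at most $C_0e^{-L}\le1/200$. For the remaining interval, define
$$X(t)=M^{-1}\big(\Pi_pY^u(T-L+t)\big)_{p\in\mathcal B},\qquad0\le t\le L.$$
Since the feedback is memoryless, $u_i(T-L+t)$ is a Borel function of $(t,X(t))$.

Put $g_p(s)=e^{s-T}\Pi_p(u_1+u_2)(s)$. For $s\ge T-L$, (12) gives
$$\Pi_pY^u(s)=M\big(w_{j_p}(s)-w_{j_p}(T-L)\big)+\mathbb E\Big(\Pi_p\eta+\int_0^Tg_p\,dt\,\Big|\,\mathscr F_s\Big)-\int_0^sg_p\,dt.$$
By martingale representation and (13), $X$ is the sum of a standard Brownian motion and an Itô process whose initial value, drift and diffusion coefficient have $L^2$ norms at most $C/M$. Here $C$ depends only on $C_0$.

Let $d\mathbb P'=(1+\zeta)d\mathbb P$. The increments of $w$ after $T-L$ remain Brownian under $\mathbb P'$, and $\mathbb P'\le2\mathbb P$. So the same description of $X$ holds under $\mathbb P'$, with $2C$ in place of $C$.

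Choose $M$ so large that Lemma A.1 applies, with our $L$ and $\varepsilon$, under both measures. This choice is independent of $T$, $u$ and $\zeta$. If $\mu_t$ and $\mu_t'$ are the laws of $X(t)$ under $\mathbb P$ and $\mathbb P'$, then
$$\int_0^L\|\mu'_t-\mu_t\|_{TV}\,dt\le2\varepsilon.$$
Moreover, $|\mu_t'-\mu_t|\le\mu_t$ as measures. The Cauchy–Schwarz inequality with respect to $|\mu_t'-\mu_t|$ gives
$$\big|\mathbb E[\zeta u_i(T-L+t)]\big|\le\big(\mathbb E\,u_i(T-L+t)^2\big)^{1/2}\|\mu'_t-\mu_t\|_{TV}^{1/2}.$$
Thus $[T-L,T]$ contributes at most $C_0\sqrt{2\varepsilon}\le1/200$. This proves (14).

***Step 4:*** A profitable deviation.

Applying (14) with $\zeta=\eta_t$ and using (12), we obtain
$$\mathbb E[\eta_tY^u(t)]\ge\mathbb E\eta_t^2-\frac1{50},\qquad0\le t\le T.$$
Set $\beta=\int_0^Te^{-2t}\chi(t)\mathbb E\eta_t^2\,dt$. Since $T\ge3$, we have $\beta\ge\int_1^2e^{-2t}dt>1/20$. Furthermore,
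$$\langle Y^u,\mathcal L\bar v\rangle_*\le-\Lambda\Big(\beta-\frac1{100}\Big),\qquad\|\mathcal L\bar v\|_*^2\le\Lambda\beta,\qquad|\langle u_1,\bar v\rangle|\le\frac{e^2}{100},$$
where the last bound is (14) with $\zeta=\eta$. Therefore
$$\begin{aligned}2J_1(u_1+\bar v,u_2)-2J_1(u)&=2\langle Y^u,\mathcal L\bar v\rangle_*+\|\mathcal L\bar v\|_*^2+2\langle u_1,\bar v\rangle+\|\bar v\|^2\\&\le-\frac{3\Lambda}{100}+4<-2K.\end{aligned}$$
The player 1 gains more than $K$, contrary to the assumption on $u$. □

### 3.4 Examples

**Example 3.1.** Take $I_1=I_2$ and $\kappa_1>1$ in the game of Theorem 3.2. The pair
$$u_1^*(t)=-u_2^*(t)=rm^{-1}e^{at}\Gamma^1_t$$
has the state $y=z=0$. At this pair, the derivative of $J_i$ in the direction $v_i$ is
$$\mathbb E\int_0^T(mu_i^*-rh_ie^{at}\Gamma^1_t)v_i\,dt=0.$$
So $u^*$ is the Nash equilibrium point. Its controls are random while its state vanishes, so no functional of the path of $(y,z)$ represents it.

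The same game shows that uniqueness cannot be dropped from Theorem 3.2. For $\epsilon>0$, the pair $u^\epsilon=((1+\epsilon)u_1^*,u_2^*)$ has the state $\epsilon g(t)\Gamma^1_t$ by (4), where $g$ is deterministic and positive on $[0,T)$. Hence $u^\epsilon$ solves the closed loop of a linear feedback with unbounded gains. Its approximation factors tend to $1$ as $\epsilon\to0$. However, the zero pair solves the same closed loop, so this feedback does not determine what the players do.

**Example 3.2.** For the numerical example in Section 3.3 of [13], write $\tilde y=P_2y$. The feedback (6) becomes
$$u_1(t)=-2e^ty(0)-2\int_0^te^{t-s}y(s)ds,\qquad u_2(t)=-\frac12e^ty(0)-2\int_0^te^{t-s}\tilde y(s)ds.$$
Its outcome is an $(e^T,e^T)$-equilibrium point for every square-integrable $\xi$.

## 4 Concluding remarks

For the games considered here, one integrator per player is worst-case optimal among all well-posed feedbacks of the filtered states. The price $\kappa_i$ depends only on the coefficients of those components of $z$ whose noise the player $i$ observes. It applies in particular when $f_1f_2\ne0$, a case excluded in [13]. Without memory, the gain from deviating admits no bound in terms of the equilibrium costs.

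Both lower bounds are worst-case statements, and a particular game may have a smaller loss. They do not apply to controllers that use the observed Brownian motion as a direct input. Our proofs also rely on deterministic coefficients. The corresponding price for random coefficients is not determined here.

## Appendix

The following lemma is a parabolic version of the argument behind Allard's strong constancy lemma [1], also used in [2]. A singular integral estimate gives convergence in measure, and positivity upgrades it to convergence in $L^1$.

Let $G_t$ be the density of the normal law $\mathcal N(0,t\,\mathrm{Id})$ on $\mathbb R^q$. We write $\|\mu\|_{TV}$ for the total mass of $|\mu|$. For $F\in L^1(0,L;W^{2,1}(\mathbb R^q))$, define
$$\mathcal T_{jk}F(t,\cdot)=\int_0^tG_{t-s}*\partial_{jk}F(s,\cdot)\,ds.$$
We use the classical weak type $(1,1)$ estimate for parabolic singular integrals [4, 5]:
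$$\big|\{(t,x)\in(0,L)\times\mathbb R^q:|\mathcal T_{jk}F|>\lambda\}\big|\le\frac{C_q}\lambda\|F\|_{L^1((0,L)\times\mathbb R^q)},\qquad\lambda>0.\tag{15}$$
It extends from smooth compactly supported $F$ to the stated class by density.

**Lemma A.1.** *Given $q\ge1$ and $L,\varepsilon>0$, there is $\delta>0$ with the following property. If an $\mathbb R^q$-valued Itô process $dX=\beta\,dt+\gamma\,dw$, on any filtered probability space, satisfies*
$$\mathbb E|X(0)|+\mathbb E\int_0^L\big(|\beta|+|\gamma\gamma^*-\mathrm{Id}|\big)dt\le\delta,$$
*then*
$$\int_0^L\big\|\mathrm{Law}\,X(t)-\mathcal N(0,t\,\mathrm{Id})\big\|_{TV}\,dt\le\varepsilon.$$

*Proof.* For $0<\rho\le1$, put
$$\mu_\rho(t,x)=\mathbb E\,G_\rho(x-X(t)),\qquad F_{jk}(t,x)=\mathbb E\big[(\gamma\gamma^*-\mathrm{Id})_{jk}(t)\,G_\rho(x-X(t))\big].$$
Then $F_{jk}\in L^1(0,L;W^{2,1})$ and $\|F_{jk}\|_{L^1}\le\delta$. Itô's formula for $s\mapsto G_{t-s+\rho}(x-X(s))$ gives
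$$\begin{aligned}\mu_\rho(t,x)-G_{t+\rho}(x)={}&\mathbb E\big[G_{t+\rho}(x-X(0))-G_{t+\rho}(x)\big]\\&-\int_0^t\mathbb E\big[\beta(s)\cdot\nabla G_{t-s+\rho}(x-X(s))\big]ds+\frac12\sum_{j,k}\mathcal T_{jk}F_{jk}(t,x).\end{aligned}$$
Since $\|\nabla G_t\|_{L^1}\le Ct^{-1/2}$, the first two terms on the right have norm at most $C\sqrt L\,\delta$ in $L^1((0,L)\times\mathbb R^q)$. Chebyshev's inequality and (15) yield
$$\big|\{(t,x):|\mu_\rho(t,x)-G_{t+\rho}(x)|>\lambda\}\big|\le C_1\delta/\lambda,$$
where $C_1$ depends only on $q$ and $L$.

Choose a compact set $D\subset(0,L]\times\mathbb R^q$ such that, for all $\rho\le1$, the integral of $G_{t+\rho}$ over the rest of $(0,L]\times\mathbb R^q$ is at most $\varepsilon/6$. On $D$, these functions are bounded by a common constant $C_2$. Since $\mu_\rho\ge0$,
$$\int_0^L\!\!\int(G_{t+\rho}-\mu_\rho)^+dx\,dt\le\frac\varepsilon6+\lambda|D|+\frac{C_1C_2\delta}\lambda.$$
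Choose first $\lambda$ and then $\delta$ so that the right side is at most $\varepsilon/2$. Both densities have mass one at each time, so
$$\int_0^L\|\mu_\rho(t,\cdot)-G_{t+\rho}\|_{L^1}\,dt\le\varepsilon.$$
Finally let $\rho\to0$. The total variation norm is lower semicontinuous under weak convergence, and Fatou's lemma completes the proof. □
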